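# Coverage Accuracy of Local Polynomial Confidence Intervals with Data-Driven Bandwidths

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chen & Qin (2002) expanded the coverage probability of the normal approximation interval based on the local linear smoother for a non-random bandwidth, and left open the case of a bandwidth computed from the data. We obtain the expansion for a class of such bandwidths, at a fixed interior point or an end point of the support. We assume a continuous kernel, undersmoothing at a polynomial rate, and errors with a density component and moments of all orders. Estimating the bandwidth adds explicit terms that can dominate the known ones. Undersmoothed cross-validation with a smooth unimodal kernel adds a term of order $h$. For the local linear interval at an interior point that the criterion weights positively, $h\asymp n^{-1/3}$ then gives a coverage error of exact order $n^{-1/3}$ instead of $n^{-2/3}$. Local plug-in rules add terms governed by the pilot bandwidth. In both cases a simple modification restores the expansion for non-random bandwidths.

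Key words: bandwidth selection, confidence interval, coverage probability, cross-validation, Edgeworth expansion, plug-in rule

## 1. Introduction

Pointwise confidence intervals are routinely reported with local polynomial estimates of a regression function (Fan & Gijbels, 1996). For the local linear smoother with bandwidth $h$, Chen & Qin (2002) showed that the normal approximation interval has coverage error of order $nh^5+h^2+(nh)^{-1}$ in the interior, with a further term of order $h$ at the boundary. The boundary term is removed by empirical likelihood (Chen & Qin, 2000) or by a sandwich standard error (Calonico et al., 2018). Calonico et al. (2022) gave uniform expansions for every polynomial degree and derived coverage-optimal bandwidths from them. Further refinements use Bartlett correction (Ma & Yu, 2022) or prepivoting (Cavaliere et al., 2025). The coverage expansions in this literature take the bandwidth to be non-random. Chen & Qin (2002, section 3) singled out their extension to non-fixed bandwidths as an unresolved difficulty.

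This paper gives such an extension. The closest earlier work on regression that we know is Neumann (1995), who studied the coverage of kernel intervals with bandwidths derived from a root-$n$ consistent selector. Common selectors are much more variable: cross-validation has relative error of order $n^{-1/10}$ (Härdle et al., 1988; Li & Racine, 2004). In density estimation, Hall & Kang (2001) and Imai & Nishiyama (2022) examined the higher order effect of plug-in bandwidths. We know of no coverage expansion for a cross-validated bandwidth, or for a local polynomial interval with a local plug-in bandwidth.

The Studentized estimator is asymptotically standard normal at every undersmoothing bandwidth, so a consistent selector might be expected to leave the leading coverage error unchanged. We find that the overall variability of the selector is indeed harmless, but its response to the errors near the point of interest is not. Cross-validation produces a term of order $h$ even in the interior, and the sandwich standard error does not remove it. A plug-in rule with a conventional pilot bandwidth can alter the constants, or the order, of the error it was designed to minimize. The expansion also shows how to avoid both effects. Our conditions are stronger than those of Chen & Qin in some respects: we require smooth conditional moments of all orders, a kernel continuous on the whole line, polynomial bandwidth rates and a fixed point of evaluation.

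Section 2 defines the intervals. Section 3 states the general expansion and applies it to the two selectors. Section 4 contains the proofs.

## 2. Confidence intervals

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ satisfying

$$Y=m(X)+\epsilon,\qquad E(\epsilon\mid X)=0, \tag{1}$$

where $X$ has density $f$ on $[0,1]$. Put $V_l(s)=E(\epsilon^l\mid X=s)$ and $V=V_2$. Fix $x\in[0,1)$ and a degree $p\ge1$. Let $\mathcal U=\mathbb R$ if $x>0$ and $\mathcal U=[0,\infty)$ if $x=0$.

Write $r(u)=(1,u,\ldots,u^p)^T$ and $U_i=(X_i-x)/h$, and let $\iota_j$ be the unit vector corresponding to $u^j$. The local polynomial estimator of $m(x)$ is

$$\hat m=\sum_iW_iY_i,\qquad W_i=\iota_0^T\Big\{\sum_jK(U_j)r(U_j)r(U_j)^T\Big\}^{-1}r(U_i)K(U_i). \tag{2}$$

Its equivalent kernel is $K^*=\iota_0^T(\int_{\mathcal U}Krr^T)^{-1}rK$, and its variance and bias constants are

$$v=\int_{\mathcal U}K^{*2},\qquad \beta=\frac{m^{(p+1)}(x)}{(p+1)!}\int_{\mathcal U}u^{p+1}K^*(u)\,du .$$

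We consider two standard errors. The first, used only for $p=1$, is that of Chen & Qin (2002):

$$\hat s^2=v\Big(\int_{\mathcal U}K\Big)\frac{\sum K(U_i)(Y_i-\hat m)^2}{\{\sum K(U_i)\}^2}. \tag{3}$$

The second, for any $p$, is the sandwich form

$$\hat s^2=\sum W_i^2\hat\epsilon_i^2, \tag{4}$$

where the $\hat\epsilon_i$ are residuals from the polynomial fitted at $x$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define $z$ by $2\Phi(z)-1=\alpha\in(0,1)$. The interval is

$$I(h)=[\hat m-z\hat s,\ \hat m+z\hat s], \tag{5}$$

taken to be empty when it is undefined. With $p=2$ and (4), it is the robust bias-corrected local linear interval of Calonico et al. (2018) with equal bandwidths.

Throughout, $c$ and $C$ denote positive constants whose values may change. Our regularity conditions are as follows.

(i) $K$ is a symmetric probability density with support $[-1,1]$, Lipschitz on $\mathbb R$ and piecewise continuously differentiable.

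(ii) $h$ is non-random and $(nh)^{-1}+nh^{2p+3}=O(n^{-c})$.

(iii) Near $x$, $m$ has $p+1$ continuous derivatives, and $f$ and every $V_l$ have two; $f(x)>0$.

(iv) For all $s$ near $x$, the law of $\epsilon$ given $X=s$ dominates a fixed positive multiple of Lebesgue measure on a fixed interval.

For a non-random bandwidth,

$$P\{m(x)\in I(h)\}=\alpha-\mathcal E(h)+o(\delta_n^0), \tag{6}$$

where

$$\mathcal E(h)=b_1nh^{2p+3}+b_2h^{p+1}+b_3(nh)^{-1}+dh,\qquad \delta_n^0=nh^{2p+3}+(nh)^{-1}+|d|h .$$

The constants do not depend on $n$ or $h$. We have $b_1=z\phi(z)\beta^2f(x)/\{vV(x)\}$, and $d=0$ unless $x=0$ and (3) is used. This is the form found by Chen & Qin (2002) and Calonico et al. (2018, 2022); it is rederived under (i)–(iv) in section 4. Our object is $I(\hat h)$, where $\hat h$ is computed from the same sample and $h$ is its non-random target.

## 3. Coverage accuracy

Write $\xi_n=\tilde O(a_n)$ if $P(|\xi_n|>n^\eta a_n)=O(n^{-A})$ for all $\eta,A>0$.

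Call $\mathcal W=\{i:|X_i-x|\le2h\}$ the window, and let $\ell$ be the length of $\mathcal U\cap[-2,2]$. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal W$ and the observations outside it, and let $E_W$ denote expectation given $|X-x|\le2h$. Put $N=nhf(x)$ and

$$Z=\{NV(x)\}^{-1/2}\sum_{i\in\mathcal W}\epsilon_i .$$

For a fixed integer $k_0\ge1$, let $S$ be the vector with components

$$N^{-1/2}\sum_{i\in\mathcal W}\{U_i^j\epsilon_i^l-E_W(U^j\epsilon^l)\},\qquad 0\le j,l\le k_0,\quad (j,l)\ne(0,0).$$

Thus $Z$ is a multiple of one component of $S$. We impose one condition on the selector.

(v) There are non-random $\lambda_n$, $\kappa_n$ and $\delta_n=O(n^{-c})$, with $\delta_n^0+\lambda_n^2+|\kappa_n|=O(\delta_n)$, and $\mathcal F$-measurable $t_0=\tilde O(n^{-c})$ and $\omega=\tilde O(n^{-c}\delta_n^{1/2})$, such that for some $k_0$

$$\log(\hat h/h)=t_0+\lambda_nZ+\kappa_nZ^2+\omega^TS+\tilde O(n^{-c}\delta_n). \tag{7}$$

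The term $t_0$ typically carries most of the variability of $\hat h$, and may be far larger than $\delta_n$.

**Theorem 1**
*Under* (i)–(v), *for either standard error,*

$$P\{m(x)\in I(\hat h)\}=\alpha-\mathcal E(h)-\frac{z\phi(z)}{v}\Big[2\kappa_n+\lambda_n^2+2(p+2)\lambda_n\beta h^{p+1}\Big\{\frac N{V(x)}\Big\}^{1/2}\Big]+o(\delta_n). \tag{8}$$

The quantity $2\kappa_n+\lambda_n^2$ is the curvature of $\hat h/h$ as a function of $Z$. The remaining new term is an interaction between its slope and the bias.

We now verify (v) for two selectors. Both use a kernel $L$, which may equal $K$.

(vi) $L$ is a symmetric unimodal probability density with support $[-1,1]$. It has four continuous derivatives on $\mathbb R$ and is infinitely differentiable near $0$.

Consider first cross-validation. Let $\hat m_{g,-i}$ be the local linear estimator with kernel $L$ and bandwidth $g$, computed without observation $i$. Let $\hat g$ minimize

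$$CV(g)=\sum_iw(X_i)\{Y_i-\hat m_{g,-i}(X_i)\}^2$$

over $n^{-1/5}/\log n\le g\le n^{-1/5}\log n$. This criterion is global, so we need a global condition.

(vii) On $[0,1]$, the functions $f>0$, $V>0$ and $w\ge0$ are Lipschitz, $m''$ is Hölder continuous, every $V_l$ is bounded, and $\int m''^2wf>0$.

With $R(L)=\int L^2$ and $\sigma_L^2=\int u^2L$, the target of $\hat g$ is

$$g_0=\Big\{\frac{R(L)\int Vw}{n\sigma_L^4\int m''^2wf}\Big\}^{1/5}.$$

For $u\in\mathcal U$ put $\Gamma_u=\int_{\mathcal U}L(s-u)(1,s-u)^T(1,s-u)\,ds$, and define

$$L^\circ(u)=L(u)\,(1,0)\Gamma_u^{-1}(1,-u)^T,\qquad c_L=2L^\circ(0)-\int_{\mathcal U}L^{\circ2}.$$

At an interior point $L^\circ=L$, so $c_L=2L(0)-R(L)>0$.

**Theorem 2**
*Let $\hat h=a_n\hat g$ and $h=a_ng_0$, where $a_n=O(n^{-c})$ is non-random. Under* (i)–(iv), (vi) *and* (vii),

$$P\{m(x)\in I(\hat h)\}=\alpha-\mathcal E(h)+\frac{2z\phi(z)\,c_L\,w(x)V(x)}{5\,v\,R(L)\int Vw}\,h+o(\delta_n^0+h). \tag{9}$$

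*If $w$ vanishes on a neighbourhood of $x$, the coverage is $\alpha-\mathcal E(h)+o(\delta_n^0)$.*

The new coefficient involves neither $m$ nor $f$. It is positive at every interior point with $w(x)>0$, so it acts towards over-coverage. For $p=1$, a non-random $h\asymp n^{-1/3}$ gives coverage error $O(n^{-2/3})$ at such a point. Its cross-validated counterpart gives an error of exact order $n^{-1/3}$.

Balancing $h$ against $(nh)^{-1}$ improves this to $O(n^{-1/2})$, which is the rate Chen & Qin found at the boundary. Giving zero weight to a neighbourhood of $x$ restores $O(n^{-2/3})$.

Consider next local plug-in rules, with a non-random pilot bandwidth $g$. Let $\hat m^{(p+1)}$ be the local polynomial estimator of $m^{(p+1)}(x)$ of degree $p'\ge p+1$, with kernel $L$ and bandwidth $g$. Its equivalent kernel is

$$L^*=(p+1)!\,\iota_{p+1}^T\Big(\int_{\mathcal U}L\tilde r\tilde r^T\Big)^{-1}\tilde rL,\qquad \tilde r(u)=(1,\ldots,u^{p'})^T.$$

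Let $\zeta$ consist of $f(x)$ and finitely many moments $E(Y^l\mid X=x)$. Let $\hat\zeta$ consist of the renormalized kernel density estimator and the Nadaraya–Watson estimators of these quantities, with the same $L$ and $g$. For non-random $a_n$, put

$$\hat h=a_nH(\hat m^{(p+1)},\hat\zeta),\qquad h=a_nH\{m^{(p+1)}(x),\zeta\},$$

where $H$ is positive and has three continuous derivatives near the true values. Below, $H$ and its first two derivatives $H_1$, $H_{11}$ in the first argument are evaluated at the true values.

**Theorem 3**
*Assume* (i)–(iv) *and* (vi). *Suppose that $m^{(p+1)}$ is Hölder continuous near $x$ and that $g+h/g+(ng^{2p+3})^{-1}=O(n^{-c})$. Put $\tau=h/g^{p+2}$. Then*

$$P\{m(x)\in I(\hat h)\}=\alpha-\mathcal E(h)-e_1\tau h^{p+1}-e_2\tau^2(nh)^{-1}+o\{\delta_n^0+\tau^2(nh)^{-1}\}, \tag{10}$$

*where*

$$e_1=\frac{2(p+2)z\phi(z)\beta L^*(0)H_1}{vH},\qquad e_2=\frac{z\phi(z)L^*(0)^2V(x)H_{11}}{vf(x)H}.$$

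*In particular, if $h=o(g^{p+2})$, the coverage is $\alpha-\mathcal E(h)+o(\delta_n^0)$.*

Estimation thus replaces $b_2$ by $b_2+e_1\tau$ and $b_3$ by $b_3+e_2\tau^2$. The usual rules are proportional to a negative power of $|m^{(p+1)}(x)|\neq0$, and then $e_2>0$ whenever $L^*(0)\ne0$. Two examples show the consequences in that case.

For $p=1$ at an interior point, take $h\asymp n^{-1/3}$ and the customary pilot $g\asymp n^{-1/9}$. Then $\tau\asymp1$, and the new terms have the same order as those in $\mathcal E(h)$. For $p=2$ at $x=0$, take $h\asymp n^{-1/4}$ and a local cubic pilot with $g\asymp n^{-1/9}$. The coverage error then has exact order $n^{-13/36}$, against $O(n^{-3/4})$ for a non-random bandwidth.

The remedy is to oversmooth the pilot. For $p=1$, $h\asymp n^{-1/3}$ and $g=n^{-1/10}$, every rule covered by theorem 3 has the same leading coverage error as its infeasible target.

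The new term in (8) can also be used to cancel $\mathcal E(h)$. Let $\check\epsilon_i$ be the residuals from the polynomial of degree $p$ fitted at $x$ with kernel $K$ and bandwidth $n^{-1/(2p+3)}$, and put

$$\hat Z^2=\ell\Big(\sum_{\mathcal W}\check\epsilon_i\Big)^2\Big/\sum_{\mathcal W}\check\epsilon_i^2 .$$

**Corollary 1**
*Assume* (i)–(iv) *and use the standard error* (4). *Let $\hat{\mathcal E}$ be $\mathcal E(h)$ with $b_1,b_2,b_3$ replaced by estimators whose errors are $\tilde O(n^{-c})$. Then*

$$\hat h=h\exp[-v\hat{\mathcal E}\hat Z^2/\{2z\phi(z)\}]$$

*gives $P\{m(x)\in I(\hat h)\}=\alpha+o\{nh^{2p+3}+(nh)^{-1}\}$. If $m^{(p+1)}$ is Hölder continuous near $x$, the pilot estimators of theorem 3 yield such estimators.*

For $h\asymp n^{-1/(p+2)}$ the error is $o(n^{-(p+1)/(p+2)})$. By (6), no non-random bandwidth satisfying (ii) achieves this when $b_1>0$ and $b_1y^2+b_2y+b_3$ has no root $y\ge0$.

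## 4. Proofs

*Proof of theorem 1.* The kernel need not be smooth, so we do not expand the statistic in the bandwidth. We instead approximate the joint law of the statistic and $S$ at each fixed bandwidth, and differentiate that approximation.

Given $\mathcal F$, the $M=|\mathcal W|$ observations in the window are independent and identically distributed. Bernstein's inequality gives $M/(\ell N)=1+\tilde O(n^{-c})$. Hence (v) remains true if $N$ is redefined as $M/\ell$, and we make this change.

We work on an $\mathcal F$-measurable event of probability $1-O(n^{-2})$ on which $t_0$, $\omega\delta_n^{-1/2}$ and $N/\{nhf(x)\}-1$ are $O(n^{-c})$. Bounds on conditional expectations are uniform on this event. Put $\nu=N^{-1/2}$, and note that $\delta_n\ge c/n$.

*Step 1: fixed bandwidths.* Let $T(t)$ be $\{\hat m-m(x)\}/\hat s$ at bandwidth $he^t$, for $|t|\le t_1$ with $t_1$ small. Let $\tilde\epsilon$ be $Y$ minus the value at $X$ of the Taylor polynomial of $m$ of degree $p$ about $x$.

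Choose a basis $\{\varphi_a\}$ of the span of the functions $K(u)u^j$ and $K^2(u)u^j$, $j\le4p$, on $\mathcal U$. Let $\xi_t$ have components $\varphi_a(e^{-t}U)\tilde\epsilon^l$, $l=0,1,2$, and put

$$S_t=\nu\sum_{i\in\mathcal W}(\xi_{t,i}-E_W\xi_t),\qquad y(t)=\ell E_W\xi_t,\qquad \mu(t)=N^{1/2}\ell E_W\{(Kr)(e^{-t}U)\tilde\epsilon\}.$$

The matrix $\hat\Gamma=N^{-1}\sum(Krr^T)(e^{-t}U_i)$ and the scalar $N\hat s^2$ are rational functions of $y(t)+\nu S_t$. Since (2) reproduces polynomials of degree $p$,

$$T(t)=\Psi\{y(t)+\nu S_t\}^T\{AS_t+\mu(t)\}. \tag{11}$$

Here $A$ is a fixed matrix, and $\Psi=\hat\Gamma^{-1}\iota_0/(N\hat s^2)^{1/2}$ is smooth near the limit of $y(0)$. For (3), $\Psi$ also depends smoothly on $he^tm'(x)$.

Fix a large integer $k$. Let $\vartheta(t)$ list $he^tm'(x)$ and the joint moments under $E_W$, up to order $k+2$, of $\xi_t$ and the monomials $U^j\epsilon^l$ defining $S$. In any moment containing a kernel factor, substitute $U=e^tu$. This removes $t$ from the kernel and places it in functions that have two continuous derivatives by (iii). The other moments do not involve $t$. Consequently, in $C^2[-t_1,t_1]$,

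$$\vartheta(t)\to\vartheta_\infty(t),\qquad \frac{\mu(t)}{N^{1/2}h^{p+1}}\to e^{(p+2)t}\frac{m^{(p+1)}(x)}{(p+1)!}\int_{\mathcal U}u^{p+1}Kr . \tag{12}$$

The limit $\vartheta_\infty$ belongs to the *homogeneous model*, in which $U$ is uniform, $m=0$, and the errors are independent of $U$ with the conditional law at $x$.

Let $p_k(s,s';\nu,\vartheta)$ be the formal Edgeworth density of $(S,S_t)$ with terms up to $\nu^k$. It is a centred normal density times a polynomial, and it is unchanged when $(s,s',\nu)$ changes sign. The following lemma adapts the argument of Bhattacharya & Ghosh (1978, lem. 2.2), which was also used by Chen & Qin (2002).

**Lemma 1**
*If $t_1$ is small and $n$ is large, then for $|t|\le t_1$ and every smooth compactly supported $F$ with Fourier transform $\hat F$,*

$$\Big|E\{F(S,S_t)\mid\mathcal F\}-\int F\,p_k\{\cdot\,;\nu,\vartheta(t)\}\Big|\le C\nu^{k+1}\|\hat F\|_1 .$$

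*Proof of lemma 1.* By (iii) and (iv), the law of $(U,\epsilon)$ in the window dominates a multiple of Lebesgue measure on the product of $\mathcal U\cap[-2,2]$ and an interval. Regard an uncentred summand of $(S,S_t)$, without the factor $\nu$, as a map from this rectangle to $\mathbb R^D$. As $(h,t)\to0$ it converges to a Lipschitz map $\xi^\circ$. The convergence is in $C^1$ near every point off the break points of $K$.

The components of $\xi^\circ$ and the constant $1$ are linearly independent. Indeed, a vanishing combination is a polynomial on $U>1$, so its polynomial part is zero. The rest is zero because $\{\varphi_a\}$ is a basis. The partial derivatives of $\xi^\circ$, taken at all points of smoothness, therefore span $\mathbb R^D$. Hence the sum of $D$ copies of $\xi^\circ$ has a derivative of full rank at some point.

By the inverse function theorem, uniformly for small $(h,t)$, the law of a sum of $D$ summands dominates $c$ times Lebesgue measure on a ball of radius $c$. Thus the covariance matrix of a summand is uniformly non-singular. Also, the modulus of its characteristic function is uniformly below one outside each neighbourhood of the origin.

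For independent identically distributed vectors with bounded moments of order $k+3$ and uniformly non-singular covariance, th. 9.10 of Bhattacharya & Rao (1976) applies. It bounds the difference between the characteristic function of the normalized sum and the transform of $p_k$ by $C\nu^{k+1}$ at frequencies up to $c/\nu$. At higher frequencies both functions are $O(e^{-cN})$. Fourier inversion proves the lemma. ∎

*Step 2: a smooth approximation.* Let $\chi_0$ be a smooth cut-off, equal to one on a ball of small radius $a$ and to zero outside radius $2a$, with gradient $O(1/a)$. Treating $\nu,\mu,\vartheta$ as free parameters near $0,0,\vartheta_\infty(0)$, define

$$\Theta(s')=\Psi\{y+\nu s'\chi_0(\nu s')\}^T(As'+\mu),\qquad q(s;\nu,\mu,\vartheta)=\int 1\{|\Theta(s')|\le z\}\,p_k(s,s';\nu,\vartheta)\,ds' .$$

Write $\Theta_t$ and $q_t$ when $\mu=\mu(t)$ and $\vartheta=\vartheta(t)$. By (11), $T(t)=\Theta_t(S_t)$ if $|\nu S_t|\le a$.

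The gradient of $\Theta$ is everywhere within $O(a+|\nu||\mu|)$ of the non-zero vector $A^T\Psi(y)$. All derivatives of $\Theta$, including those in the parameters, grow at most polynomially in $s'$. We may therefore use $\Theta$ in place of one coordinate of $s'$, after which the region of integration is fixed.

It follows that $q$ is smooth in $(\nu,\mu,\vartheta)$, and that $q$ and each of these derivatives are bounded by $Ce^{-c|s|^2}$. It also follows that $|p_k|$ gives mass $O(\Delta)$ to the set where $\big||\Theta|-z\big|\le2\Delta$. Finally, $\Theta$ changes sign with $(s',\nu,\mu)$, so

$$q(-s;-\nu,-\mu,\vartheta)=q(s;\nu,\mu,\vartheta). \tag{13}$$

This is the familiar parity property of two-sided intervals (Hall, 1992).

*Step 3: inserting the random bandwidth.* Let $\hat t=\log(\hat h/h)$, and let $\psi(S)$ be the right side of (7) without its remainder. We claim that for small $\eta>0$,

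$$P\{m(x)\in I(\hat h)\}=E\int_{|s|\le n^\eta}q_{\psi(s)}(s)\,ds+o(\delta_n), \tag{14}$$

where the expectation is over the event fixed at the start.

The vector $\xi_t$ is Lipschitz in $t$ with constant $C(1+\epsilon^2)$. Apply Rosenthal's inequality on a grid of mesh $n^{-5}$, and use the Lipschitz bound between grid points. This gives $(S,S_t)=\tilde O(1)$ and $S_t-S_{t'}=\tilde O(|t-t'|+n^{-2})$ uniformly in $t,t'$. By (7), (11) and (12), there is then a $\Delta=n^{-c}\delta_n$ such that, with probability $1-O(n^{-2})$,

$$|T(\hat t)-T(t)|\le\Delta\quad\text{whenever }|t-\psi(S)|\le n^{-2}.$$

Let $\chi_+$ be smooth with values in $[0,1]$, equal to one on $|u|\le z+\Delta$ and to zero on $|u|\ge z+2\Delta$. Define $\chi_-$ likewise with thresholds $z-2\Delta$ and $z-\Delta$. Let $\chi_1$ be a smooth cut-off from radius $n^\eta$ to $2n^\eta$, and let $\varrho$ be a smooth probability density on $[-n^{-2},n^{-2}]$. All are obtained by translating and rescaling fixed functions. Put

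$$F_t^\pm(s,s')=\varrho\{t-\psi(s)\}\,\chi_\pm\{\Theta_t(s')\}\,\chi_1(s,s').$$

For small $\eta$, only values $t=o(1)$ contribute. With probability $1-O(n^{-2})$,

$$\int F_t^-(S,S_t)\,dt\le1\{|T(\hat t)|\le z\}\le\int F_t^+(S,S_t)\,dt,$$

and both integrals always lie in $[0,1]$.

The radius of the support of $F_t^\pm$ and its derivatives up to order $D+1$ are bounded by a power of $n$. Hence $\|\hat F_t^\pm\|_1\le n^C$, with $C$ independent of $k$. Since $\nu=O(n^{-c})$, we can choose $k$ so that the error in lemma 1 is $O(n^{-2})$.

Apply the lemma for each $t$ and integrate over $t$. By step 2, replacing $\chi_\pm$ by the indicator of $[-z,z]$ costs $O(\Delta)$. Replacing $\chi_1$ by the indicator of $|s|\le n^\eta$ costs $O(n^{-2})$, as does replacing $q_t(s)$ by $q_{\psi(s)}(s)$. For each fixed $s$ these bounds hold uniformly in $t$ with a factor $Ce^{-c|s|^2}$, so they survive integration against $\varrho$. This proves (14).

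*Step 4: expansion.* For a polynomial $Q$, put $J_Q(t)=\int Q(s)q_t(s)\,ds$, and regard $Z$ as a linear function of $s$. Dots denote derivatives in $t$. A superscript $\infty$ denotes evaluation at $\nu=0$, $\mu=0$, $\vartheta=\vartheta_\infty(t)$.

Expand $q_{\psi(s)}(s)$ to second order about $t_0$. We have $\{\psi(s)-t_0\}^2=\lambda_n^2Z^2+o(\delta_n)(1+|s|^4)$. By (12) and dominated convergence, the integral in (14) equals

$$J_1(t_0)+\lambda_n\dot J_Z(t_0)+\omega^T\dot J_s(t_0)+\kappa_n\dot J_{Z^2}^\infty(0)+\tfrac12\lambda_n^2\ddot J_{Z^2}^\infty(0)+o(\delta_n). \tag{15}$$

By (13), $J_s$ is odd in $(\nu,\mu)$. Since $\nu$, $\mu$ and $\dot\mu$ are $O(\delta_n^{1/2})$, so is $\dot J_s$. The term in $\omega$ is therefore $o(\delta_n)$.

When $\nu=0$, the pair $(Z,\Theta)$ is normal. At $\vartheta_\infty(t)$ we have $\Psi=e^{-t/2}\{vV(x)\}^{-1/2}(\int_{\mathcal U}Krr^T)^{-1}\iota_0$. The variances of $Z$ and $\Theta$ are then $\ell$ and $1$, and their covariance is $\rho(t)=(e^t/v)^{1/2}$. Therefore

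$$J_{Z^2}^\infty(t)=\ell\alpha+\rho^2(t)\int_{-z}^z(u^2-1)\phi(u)\,du=\ell\alpha-2z\phi(z)e^t/v .$$

The last two explicit terms in (15) thus sum to $-z\phi(z)(2\kappa_n+\lambda_n^2)/v$.

If this normal $\Theta$ has a small mean $B$, then

$$E[Z\,1\{|\Theta|\le z\}]=\rho\{\phi(z+B)-\phi(z-B)\}=-2z\phi(z)\rho B+O(|B|^3).$$

This identifies the part of $J_Z$ that is linear in $\mu$. Write the part linear in $\nu$ as $\nu\gamma(\vartheta)$. By oddness and (12),

$$J_Z(t)=-\frac{2z\phi(z)}v\,e^{(p+2)t}\beta h^{p+1}\Big\{\frac N{V(x)}\Big\}^{1/2}+\nu\gamma\{\vartheta_\infty(t)\}+o(\delta_n^{1/2}) \tag{16}$$

in $C^1[-t_1,t_1]$.

We show that $\gamma\{\vartheta_\infty(t)\}$ is constant. In the homogeneous model, lemma 1 with a smoothed indicator gives

$$V(x)^{-1/2}E\Big[1\{|T(t)|\le z\}\sum_{\mathcal W}\epsilon_i\Bigm|M\Big]\to\gamma\{\vartheta_\infty(t)\}\qquad(M\to\infty).$$

If $M$ is Poisson with mean $\Lambda\to\infty$, the unconditional expectation has the same limit. Observations with $|U_i|>e^t$ contribute nothing to it, and (2)–(4) involve only the responses and the rescaled design points. So this expectation depends on $(\Lambda,t)$ only through $\Lambda e^t$, and its limit cannot depend on $t$. Differentiating (16) now gives the interaction term in (8).

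It remains to evaluate $J_1$, which is even in $(\nu,\mu)$. Taylor's formula gives

$$J_1(t_0)=2\Phi\{z/\sigma(t_0)\}-1+Q_0\{\nu,\mu(t_0)\}+o(\delta_n^0),$$

where $\sigma^2(t)=\Psi\{y(t)\}^T\operatorname{cov}(AS_t\mid\mathcal F)\Psi\{y(t)\}$ and $Q_0$ is a quadratic form determined smoothly by $\vartheta_\infty(0)$. By (12), $Q_0$ supplies constant multiples of $nh^{2p+3}$, $h^{p+1}$ and $(nh)^{-1}$. Its value at $\nu=0$ gives $b_1$.

For (4), recall that $E(\tilde\epsilon\mid X)=O(h^{p+1})$ in the window. Both $\operatorname{cov}(AS_t\mid\mathcal F)$ and the middle matrix of the sandwich, evaluated at $y(t)$, therefore equal

$$\ell E_W\{(K^2rr^T)(e^{-t}U)V(X)\}+O(h^{2p+2}).$$

Hence $\sigma^2=1+o(\delta_n^0)$.

For (3), the substitution used in (12) shows that $\sigma^2(t)$ is, up to $O(h^4)$, a twice continuously differentiable function of $he^t$ with value one at zero. If $x>0$, this function is even because $K$ is symmetric. It supplies the term $dh$ and a contribution to $b_2$.

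Thus $J_1(t_0)=\alpha-\mathcal E(h)+o(\delta_n^0)$. Taking $\hat h=h$ proves (6), and so identifies the constants with those for a non-random bandwidth. Substitution in (14) and (15) proves (8). ∎

*Proof of theorem 2.* As in Härdle et al. (1988), we treat the criterion as a quadratic polynomial in the errors. Put $g=g_0e^t$, $G=ng_0$ and $\theta=h/g_0=O(n^{-c})$, so that $Gg_0^4\asymp1$ and $N\asymp G\theta$. On the search range, $e^{|t|}=O(\log n)$, and such factors are absorbed by $\tilde O$.

Let $H_{ij}$ be the weight of $Y_j$ in $\hat m_{g,-i}(X_i)$, with $H_{ii}=0$. Put $w_i=w(X_i)$ and

$$D_i=\sum_jH_{ij}\{m(X_j)-m(X_i)-m'(X_i)(X_j-X_i)\}.$$

Then

$$\mathcal C(t):=g_0\Big\{CV(g)-\sum w_i\epsilon_i^2\Big\}=a_0+\sum_ja_j\epsilon_j+\sum_{j,k}a_{jk}\epsilon_j\epsilon_k, \tag{17}$$

where

$$a_0=g_0\sum_iw_iD_i^2,\qquad a_j=2g_0\Big(\sum_iw_iD_iH_{ij}-w_jD_j\Big),$$

$$a_{jk}=g_0\Big(\sum_iw_iH_{ij}H_{ik}-w_jH_{jk}-w_kH_{kj}\Big).$$

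By Bernstein's inequality, the normalized local design matrices are uniformly within $\tilde O(n^{-c})$ of their population versions, which are uniformly non-singular. Also, every interval of length $g$ contains $\tilde O(G)$ design points. It follows that

$$H_{ij}=\tilde O(G^{-1}),\quad D_i=\tilde O(g_0^2),\quad a_j=\tilde O(g_0^3),\quad a_{jk}=\tilde O(n^{-1}), \tag{18}$$

with $a_{jk}=0$ if $|X_j-X_k|>2g$. Differentiation in $t$ replaces a kernel factor $F(u)$ by $-uF'(u)$, so the same bounds hold for four derivatives.

We use the inequalities of Whittle (1960) conditionally on the design. For independent centred variables with bounded moments of all orders, they bound each $L^q$ norm of a centred linear or quadratic form by a constant times the Euclidean norm of its coefficients. A polynomially fine grid makes the resulting $\tilde O$ bounds uniform in $t$ for three derivatives.

By (18), the centred part of (17) is $\tilde O(g_0^{1/2})$. Its conditional mean is $g_0\sum_iw_i\{D_i^2+\sum_jH_{ij}^2V(X_j)\}$. For $g\le X_i\le1-g$, condition (vii) gives

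$$D_i=\tfrac12g^2\{\sigma_L^2m''(X_i)+\tilde O(n^{-c})\},\qquad \sum_jH_{ij}^2V(X_j)=\frac{R(L)V(X_i)/f(X_i)+\tilde O(n^{-c})}{ng}.$$

The boundary strips contribute $\tilde O(g_0)$. With $B_0=R(L)\int Vw$, we obtain

$$\mathcal C(t)=B_0(\tfrac14e^{4t}+e^{-t})+\tilde O(n^{-c}). \tag{19}$$

We have $\mathcal C'''=\tilde O(1)$. On unit intervals, the supremum norms of a function satisfy $\|F^{(j)}\|\le C(\|F\|+\|F\|^{1-j/3}\|F'''\|^{j/3})$ for $j=1,2$. Hence (19) may be differentiated twice.

To isolate the window, move every $X_i$ with $i\in\mathcal W$ to $x$, keeping its error unchanged. Let $\mathcal C^*$ be (17) for the modified design.

A moved point changes a kernel factor by $\tilde O(\theta)$, a bracket in $D_i$ by $\tilde O(\theta g_0^2)$, and $w_i$ by $O(h)$. The moved points form a fraction $\tilde O(\theta)$ of any local sum. Thus $H_{ij}$ and $D_i$ change by at most their bounds in (18) times $\theta$ if an index lies in $\mathcal W$, and times $\theta^2$ otherwise. Summing over $i$ gives the same rule for $a_j$ and $a_{jk}$. There is no change unless all the design points indexed lie within $Cg$ of $x$.

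It follows that $a_0$ changes by $\tilde O(g_0Gg_0^4\theta^2)=\tilde O(h\theta)$. The absolute changes in the $a_{jj}$ sum to $\tilde O\{(N\theta+G\theta^2)/n\}=\tilde O(h\theta)$. The changes in $(a_j)$ and $(a_{jk})$ have Euclidean norms

$$\tilde O\{g_0^3(\theta N^{1/2}+\theta^2G^{1/2})\}\quad\text{and}\quad\tilde O[n^{-1}\{\theta(NG)^{1/2}+\theta^2G\}],$$

both of which are $\tilde O(h\theta^{1/2})$. The same bounds hold for three derivatives in $t$. Hence $\mathcal C-\mathcal C^*=\tilde O(n^{-c}h)$, together with three derivatives.

Now $\mathcal C^*$ is a symmetric quadratic polynomial in the errors of the window, with $\mathcal F$-measurable coefficients. With $\Sigma=\sum_{\mathcal W}\epsilon_i$, it can be written as

$$\mathcal C^*(t)=\pi_0(t)+\pi_1(t)\Sigma+\pi_2(t)\Sigma^2+\pi_3(t)\sum_{\mathcal W}\{\epsilon_i^2-V(x)\}.$$

For distinct $j,k\in\mathcal W$, we have $\pi_1=a_j^*+2\sum_{i\notin\mathcal W}a_{ji}^*\epsilon_i$, $\pi_2=a_{jk}^*$ and $\pi_3=a_{jj}^*-a_{jk}^*$. So, with three derivatives, $N^{1/2}\pi_1=\tilde O\{(g_0h)^{1/2}\}$, $N\pi_2=\tilde O(h)$, and the term in $\pi_3$ is $\tilde O(n^{-c}h)$.

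For $j\in\mathcal W$ and $i\ne j$, the approximation of the design matrices gives

$$ngf(x)H_{ij}^*=L^\circ\{(X_i^*-x)/g\}+\tilde O(n^{-c}).$$

Substituting in $a_{jk}^*$,

$$n\pi_2(t)=-c_Lw(x)e^{-t}/f(x)+\tilde O(n^{-c}). \tag{20}$$

This may be differentiated by the same interpolation inequality.

Let $t_0$ minimize $\pi_0$, and put $\hat t=\log(\hat g/g_0)=\log(\hat h/h)$. Both $\pi_0$ and $\mathcal C$ satisfy (19), whose leading term is strongly convex and minimized at zero. Hence $t_0$ and $\hat t$ are $\tilde O(n^{-c})$, they are stationary points of $\pi_0$ and $\mathcal C$ respectively, and $\pi_0''(t_0)=5B_0+\tilde O(n^{-c})$.

Since $\mathcal C'(t_0)=\tilde O\{(g_0h)^{1/2}\}$, the same bound holds for $\hat t-t_0$. Between these two points, $\mathcal C''=\pi_0''(t_0)+\tilde O\{(g_0h)^{1/2}\}$. The mean value theorem now gives

$$\hat t=t_0-\frac{\pi_1'(t_0)\Sigma+\pi_2'(t_0)\Sigma^2}{\pi_0''(t_0)}+\tilde O(n^{-c}h).$$

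As $\Sigma^2=nhf(x)V(x)Z^2$, (20) shows that (v) holds with $\delta_n=\delta_n^0+h$, $\omega=\tilde O\{(g_0h)^{1/2}\}$ and

$$\lambda_n=0,\qquad\kappa_n=-\frac{c_Lw(x)V(x)}{5B_0}\,h .$$

Theorem 1 gives (9).

If $w$ vanishes near $x$, the criterion does not involve the window for large $n$. Then (v) holds with $t_0=\hat t$, $\delta_n=\delta_n^0$ and all other terms zero. ∎

*Proof of theorem 3.* Put $u_i=(X_i-x)/g$, and let $m_{p+1}$ be the Taylor polynomial of $m$ of degree $p+1$ about $x$. Let $y$ list the sums

$$\frac1{ng}\sum L(u_i)u_i^j,\qquad\frac1{ng}\sum L(u_i)Y_i^l,\qquad\frac1{ng^{p+2}}\sum L(u_i)u_i^j\{Y_i-m_{p+1}(X_i)\}$$

that determine the pilot estimators. By Rosenthal's inequality and Hölder continuity, $y=y_\infty+\tilde O(n^{-c})$ for a constant vector $y_\infty$ whose third block is zero. Moreover, $\log(\hat h/h)=F(y)$, where $F$ is a fixed $C^3$ function near $y_\infty$ and $F(y_\infty)=0$.

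Write $y=\bar y+y_W$, where $\bar y=E(y\mid\mathcal F)$. Put $\Delta_0=\{h/(ng^{2p+4})\}^{1/2}=O(n^{-c})$ and $\delta_n=\delta_n^0+\Delta_0^2$. Then $y_W$ is a centred sum over the window, of size $\tilde O(\Delta_0)$.

In this sum, replace $m$ by $m_{p+1}$. The error is $\tilde O(\Delta_0h^{p+1})=\tilde O(n^{-c}\delta_n)$, because $h^{p+1}\le\delta_n^0$. Next replace $L(u_i)$, where $u_i=(h/g)U_i$, by a Taylor polynomial of degree so high that the error is $O(n^{-2})$. For a suitable $k_0$ we obtain

$$y_W=\frac{L(0)\{NV(x)\}^{1/2}}{ng^{p+2}}\,Z\,\iota+\Omega S+\tilde O(n^{-c}\delta_n).$$

Here $\iota$ selects the coordinate $j=0$ of the third block. The matrix $\Omega$ is non-random and of size $O\{\Delta_0(h/g+g^{p+1})\}$.

In direction $\iota$, the estimator $\hat m^{(p+1)}$ is linear and $\hat\zeta$ is constant. At $y_\infty$, the first term of $y_W$ changes $\hat m^{(p+1)}$ by $\Delta_1Z$, where

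$$\Delta_1=L^*(0)\,\tau\{V(x)/N\}^{1/2}.$$

Expand $F$ to second order about $\bar y$. Its first two derivatives there are within $\tilde O(n^{-c})$ of those at $y_\infty$, and the remainder is $\tilde O(\Delta_0^3)$. Hence (v) holds with $t_0=F(\bar y)$ and

$$\lambda_n=\Delta_1H_1/H,\qquad2\kappa_n+\lambda_n^2=\Delta_1^2H_{11}/H .$$

Substitution in (8) gives (10). ∎

*Proof of corollary 1.* Put $g_1=n^{-1/(2p+3)}$, so that $h/g_1=O(n^{-c})$ by (ii). On the window, the polynomial fitted with bandwidth $g_1$ differs from $m$ by $\tilde O\{(ng_1)^{-1/2}\}$. Therefore

$$N^{-1/2}\sum_{\mathcal W}(\check\epsilon_i-\epsilon_i)=\tilde O(n^{-c}),\qquad N^{-1}\sum_{\mathcal W}\check\epsilon_i^2=\ell V(x)+\tilde O(n^{-c}),$$

and so $\hat Z^2=Z^2+\tilde O(n^{-c})$. Condition (v) holds with $\delta_n=\delta_n^0$, $\kappa_n=-v\mathcal E(h)/\{2z\phi(z)\}$, and $t_0$, $\lambda_n$, $\omega$ equal to zero. The leading terms in (8) then cancel.

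Finally, step 4 of the proof of theorem 1 shows that, for (4), the $b_j$ are smooth functions of $m^{(p+1)}(x)$, $f(x)$ and finitely many $V_l(x)$. The pilot estimators of theorem 3 estimate these with error $\tilde O(n^{-c})$. ∎

## References

Bhattacharya, R. N. & Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6**, 434–451.

Bhattacharya, R. N. & Rao, R. R. (1976). *Normal approximation and asymptotic expansions*. Wiley, New York.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113**, 767–779.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28**, 2998–3022.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. & Zanelli, E. (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.

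Chen, S. X. & Qin, Y. S. (2000). Empirical likelihood confidence intervals for local linear smoothers. *Biometrika* **87**, 946–953.

Chen, S. X. & Qin, Y. S. (2002). Confidence intervals based on local linear smoother. *Scand. J. Statist.* **29**, 89–99.

Fan, J. & Gijbels, I. (1996). *Local polynomial modelling and its applications*. Chapman & Hall, London.

Hall, P. (1992). *The bootstrap and Edgeworth expansion*. Springer-Verlag, New York.

Hall, P. & Kang, K.-H. (2001). Bootstrapping nonparametric density estimators with empirically chosen bandwidths. *Ann. Statist.* **29**, 1443–1468.

Härdle, W., Hall, P. & Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83**, 86–95.

Imai, S. & Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. Preprint.

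Li, Q. & Racine, J. (2004). Cross-validated local linear nonparametric regression. *Statist. Sinica* **14**, 485–512.

Ma, J. & Yu, Z. (2022). Empirical likelihood covariate adjustment for regression discontinuity designs. arXiv:2008.09263.

Neumann, M. H. (1995). Automatic bandwidth choice and confidence intervals in nonparametric regression. *Ann. Statist.* **23**, 1937–1959.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302–305.
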